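# Finite Sensitivity in the Regularized Training of Quadratic Neural Networks Requires Quadratic Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how wide a quadratic neural network with $n$ inputs must be for its optimal neurons to have finite sensitivity, that is, to be Lipschitz functions of the labels. Without regularization, $2n+2$ neurons are enough. With nuclear norm regularization, $n$ neurons attain the optimum, but a topological obstruction prevents them from following the labels at a bounded rate. There are three main results. (i) The least width with finite sensitivity lies between $n(n+1)/2$ and $n(n+3)/2$. It is $n^2/4+O(n)$ if the activation is even or if neurons may be permuted. (ii) If a cost error $\varepsilon^2$ is tolerated, the best sensitivity has order exactly $\varepsilon^{-1/(2k)}$ for all but $O(k^2)$ of the widths between $2kn$ and $2(k+1)n$. (iii) If the activation is not even and the network has no unpenalized linear term, no width gives optimal neurons with finite sensitivity. The bounds are illustrated on autoregressive models for system identification.

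## I. Introduction

Quadratic neural networks (QNNs) are among the few networks that can be trained to global optimality. Reference [1] showed that their regularized training is a semidefinite program, from whose solution at most $2(n+1)$ neurons can be extracted. More recently, reference [2] bounded the optimal cost from below by a nuclear norm problem and by regularized least squares. It also gave a formula for the sensitivity of the least squares solution to errors in the labels, and it stressed that the hidden weights need not be fixed in advance.

That formula concerns the coefficients of the quadratic function computed by the network. The neurons are obtained afterwards by a matrix decomposition, which is not unique. This raises the question studied here: *how many neurons are needed for the neurons themselves to have finite sensitivity?*

Related questions have been considered for other networks. Reference [3] showed that nearby network functions need not have nearby weights, and reference [4] recovered this property for restricted sets of shallow ReLU networks. The closest work on training is reference [5], which obtains local sensitivity results for minimal ReLU networks under constraint qualifications. On the matrix side, Motzkin and Wasow [6] decomposed uniformly positive definite matrices along finitely many fixed directions. Krylov [7] constructed Lipschitz coefficients for matrices in a fixed polyhedron. Neither construction covers the whole semidefinite cone, where the usual square root factorization is only Hölder continuous with exponent $1/2$ [8].

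The contributions of this paper are:

1. lower and upper bounds, with matching leading terms, on the width needed for finite sensitivity in the nuclear norm problem of [2],
2. the exact order of the sensitivity of narrower networks that are trained approximately,
3. a proof that the original problem of [1] has infinite sensitivity at every width unless the activation is even.

We are not aware of an earlier superlinear lower bound, or of an $O(n^2)$ upper bound, for this width. The lower bound uses a Borsuk–Ulam theorem for orthonormal frames [9], [10]. Pairing such theorems with moment curves is a known device, used for example in [11].

Section II states the training problems. Lower bounds are proved in Section III and matching training rules are built in Section IV. Section V gives an example, and Section VI concludes.

## II. Quadratic Neural Networks and Their Sensitivity

A QNN with $n\ge2$ inputs and $M$ hidden neurons computes $\sum_{j=1}^M\alpha_j\sigma(x^Tw^j)$, where $\|w^j\|=1$ and $\sigma(z)=az^2+bz+c$ with $a\ne0$. We write $\mathbb S^n$ for the symmetric $n\times n$ matrices, $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{op}$ for the operator norm, $\|\cdot\|_*$ for the nuclear norm, and $\dagger$ for the pseudo-inverse. Scalar functions, such as $x_+=\max\{x,0\}$, act on symmetric matrices through their eigenvalues.

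Fix inputs $x_1,\dots,x_N$, and let $X$ have rows $x_i^T$. For $\theta=(Z_1,Z_2)\in\mathbb S^n\times\mathbb R^n$ the regressor $H$ is defined by
$$(H\theta)_i=a\,x_i^TZ_1x_i+b\,x_i^TZ_2+c\,\mathrm{Tr}(Z_1).$$
When $b=0$ the component $Z_2$ is omitted throughout. As in the least squares formula of [2], $H$ is assumed to have full column rank. The contribution of neuron $j$ to the outputs is
$$h_j=H(A_j,\alpha_jw^j),\qquad A_j=\alpha_jw^j(w^j)^T. \tag{1}$$

For labels $y\in\mathbb R^N$, the training problem of [1] with squared loss is
$$\min_{\alpha,w}\ \tfrac12\Big\|y-\sum_jh_j\Big\|^2+\beta\sum_j|\alpha_j|. \tag{2}$$
Its nuclear norm relaxation [2, Theorem 3.4] is
$$\min_\theta\ \tfrac12\|y-H\theta\|^2+\beta\|Z_1\|_*. \tag{3}$$
Problem (3) is the convex form of the training of a QNN with an unpenalized linear term,
$$\min_{\alpha,w,v}\ \tfrac12\Big\|y-bXv-\sum_jh_j\Big\|^2+\beta\sum_j|\alpha_j|. \tag{4}$$
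Indeed, such a network has coefficients $\theta=(\sum_jA_j,\ v+\sum_j\alpha_jw^j)$ with $\|Z_1\|_*\le\sum_j|\alpha_j|$, and an eigendecomposition gives equality with $n$ neurons. For $b=0$, problems (2) and (4) coincide.

**Definition 2.1.** A *training rule* of width $M$ assigns a network with $M$ neurons to each label vector. It has *tolerance* $\varepsilon$ if its cost exceeds the optimum over all widths by at most $\varepsilon^2$. It is *exact* if $\varepsilon=0$. Put
$$d(y,y')=\sum_j\|h_j(y)-h_j(y')\|,\qquad \bar d(y,y')=\min_\pi\sum_j\|h_j(y)-h_{\pi(j)}(y')\|,$$
where $\pi$ ranges over permutations. The *sensitivity* of the rule is the supremum of $d(y,y')/\|y-y'\|$. Replacing $d$ by $\bar d$ defines the *sensitivity up to permutations*.

Unless stated otherwise, labels range over a fixed closed ball $\mathcal B$ centered at the origin, of radius at least $\sqrt n\,(\|H\|_{op}+\beta\|H^\dagger\|_{op})$.

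**Remark 2.2.** The distance $d$ ignores the direction of a neuron with $\alpha_j=0$. If $\alpha_j$ and $w^j$ are Lipschitz on $\mathcal B$, then so is $h_j$. The lower bounds below therefore also apply to the weights themselves.

The following lemma collects standard optimality conditions.

**Lemma 2.3.** For $\beta>0$, problem (3) has a unique solution $\theta^*=(Q,Z_2^*)$, which is Lipschitz in $y$. It is characterized by the existence of $T\in\mathbb S^n$ such that
$$H^T(y-H\theta^*)=\beta(T,0),\qquad\|T\|_{op}\le1,\qquad\mathrm{Tr}(TQ)=\|Q\|_*. \tag{5}$$
The cost in (4) of a network with coefficients $\theta$ exceeds the optimum by
$$\tfrac12\|H(\theta-\theta^*)\|^2+\beta\sum_j\left(|\alpha_j|-\alpha_j(w^j)^TTw^j\right). \tag{6}$$

*Proof.* The objective of (3) is strongly convex, and (5) is its subgradient condition. Monotonicity of the subdifferential gives $\|H(\theta^*(y)-\theta^*(y'))\|\le\|y-y'\|$. Expanding the loss around $\theta^*$ and using (5) gives (6). $\Box$

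Every term in (6) is nonnegative. Moreover, any pair $\theta^*,T$ satisfying the last two conditions in (5) is produced by the labels
$$y(\theta^*,T)=H\theta^*+\beta H(H^TH)^{-1}(T,0). \tag{7}$$

## III. Lower Bounds on the Width

The argument has two parts. For a suitable choice of eigenvectors, each eigenspace of $Q$ must be shared among many neurons. On the other hand, a neuron that serves two eigenvalues of very different sizes is highly sensitive. Two lemmas make this precise.

Let $\kappa\in\{1,2\}$ and $\kappa p\le n$. A *frame* is a tuple $\xi=(\xi_1,\dots,\xi_p)$ of the following kind. For $\kappa=1$ the $\xi_l$ are orthonormal vectors in $\mathbb R^n$. For $\kappa=2$ they are vectors in $\mathbb C^n$ whose real and imaginary parts form $2p$ orthonormal vectors. A tuple $u$ of unit scalars, real or complex respectively, acts by $u\xi=(u_1\xi_1,\dots,u_p\xi_p)$.

**Lemma 3.1.** Let $f_{lq}$, for $1\le l\le p$ and $1\le q\le n-\kappa l$, be continuous functions of the frame. For $\kappa=1$ assume that they are real and that $f_{lq}(u\xi)=u_lf_{lq}(\xi)$. For $\kappa=2$ assume that they are complex and that $f_{lq}(u\xi)=u_l^{2q}f_{lq}(\xi)$. Then they have a common zero.

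*Proof.* The case $\kappa=1$ is [10, Theorem 1.1], which is implicit in [9].

For $\kappa=2$, let $\mathcal F$ be the space of frames modulo the action. Choosing $\xi_1,\dots,\xi_p$ in order presents $\mathcal F$ as a tower of fiber bundles. The $l$th fiber is the space of oriented planes in $\mathbb R^{n-2l+2}$. This is the quadric $\{z^Tz=0\}\subset\mathbb{CP}^{n-2l+1}$, of complex dimension $n-2l$.

Let $e_l$ be the first Chern class of the dual of the line bundle $\mathbb C\xi_l$. It is defined on the $l$th stage of the tower and restricts to the hyperplane class on the $l$th fiber. Hence $e_l^{n-2l}$ integrates to $2$ over that fiber, and successive integration along the fibers gives $\int_{\mathcal F}\prod_le_l^{n-2l}=2^p$. The functions $f_{lq}$ form a section of a sum of line bundles with Euler class $\prod_{l,q}(2q\,e_l)\neq0$. Such a section has a zero. $\Box$

Define
$$m_\kappa(p)=\sum_{l=1}^p(n-\kappa l+1),\qquad\text{so that}\qquad m_1(n)=\frac{n(n+1)}2,\quad m_2(p)=p(n-p).$$

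**Lemma 3.2.** Let $\beta>0$ and $M<m_\kappa(p)$. If $\kappa=1$, assume $b\ne0$ and put $\rho=d$. If $\kappa=2$, put $\rho=\bar d$. There is a constant $K\ge1$, depending only on $H$, $\beta$ and $M$, with the following property.

Consider a rule for (4) of width $M$ and tolerance $\varepsilon\in[0,1]$ that is continuous with respect to $\rho$. Let $\lambda_1,\dots,\lambda_p$ be nonzero numbers with $K\varepsilon\le|\lambda_l|\le1$. Then there are indices $l\ne l'$ with $\lambda_l\lambda_{l'}>0$ and $|\lambda_l|\le|\lambda_{l'}|$, and labels $y,y'\in\mathcal B$, such that
$$\|y-y'\|\le K|\lambda_l|,\qquad\rho(y,y')\ge K^{-1}\sqrt{\lambda_l\lambda_{l'}}. \tag{8}$$

*Proof.* For a frame $\xi$, the matrices $P_l=\mathrm{Re}(\xi_l\xi_l^*)$ are mutually orthogonal projectors of rank $\kappa$. Put
$$Q=\sum_l\lambda_lP_l,\qquad T=\sum_l\mathrm{sgn}(\lambda_l)P_l,\qquad y=y((Q,0),T).$$
These labels lie in $\mathcal B$ and do not change when $\xi$ is replaced by $u\xi$. Apply the rule to $y$ and let $\mu_{lj}=|\alpha_j|\,\|P_lw^j\|^2$.

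By (6), $\|\sum_jA_j-Q\|\le\sqrt2\|H^\dagger\|_{op}\,\varepsilon$. If $\alpha_j\lambda_l<0$, the $j$th term of the sum in (6) is at least $2\mu_{lj}$. With $C_0=2\|H^\dagger\|_{op}+1/\beta$, these two facts give
$$\sum_j\mathrm{sgn}(\alpha_j\lambda_l)\,\mu_{lj}\ge\kappa|\lambda_l|-C_0\varepsilon,\qquad\sum_j\mu_{lj}\le\kappa|\lambda_l|+C_0\varepsilon. \tag{9}$$
Take $K\ge48M^2C_0$ and define
$$\tau_{lj}=\Big(\mathrm{sgn}(\lambda_l)\,\mathrm{Tr}(P_lA_j)-\frac{|\lambda_l|}{2M}\Big)_+ .$$
We say that neuron $j$ *serves* $l$ if $\tau_{lj}>0$. By the first inequality in (9), every $l$ is served by some neuron.

When $\tau_{lj}>0$, put $\zeta_{lj}=\xi_l^Tw^j/|\xi_l^Tw^j|$. Summing over the neurons that serve $l$, define
$$f_{lq}=\sum_jj^q\,\tau_{lj}\zeta_{lj}\quad(\kappa=1),\qquad\qquad f_{lq}=\sum_j\tau_{lj}\zeta_{lj}^{2q}\quad(\kappa=2).$$
For $\kappa=1$ these functions are continuous in $\xi$, because $A_j$ and $\alpha_jw^j$ are continuous by (1) and $\zeta_{lj}=\mathrm{sgn}(\lambda_l\,\xi_l^T\alpha_jw^j)$. For $\kappa=2$ they are continuous because $\zeta_{lj}^2=\xi_l^TA_j\xi_l/\xi_l^*A_j\xi_l$ and the sum is invariant under permutations of the neurons. Lemma 3.1 provides a frame at which they all vanish. Fix this frame.

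Each $l$ is now served by at least $n-\kappa l+1$ neurons. Otherwise the equations $f_{lq}=0$ would give a nonzero null vector of a square Vandermonde matrix with distinct nonzero nodes. For $\kappa=1$ the nodes are the indices $j$. For $\kappa=2$ they are the distinct values of $\zeta_{lj}^2$, after adding the positive coefficients of equal nodes.

Since $M<m_\kappa(p)$, some neuron $j$ serves two indices $l\ne l'$, which we order so that $|\lambda_l|\le|\lambda_{l'}|$. Both numbers have the sign of $\alpha_j$. Because $A_j$ has rank one,
$$\|P_lA_jP_{l'}\|=\sqrt{\mu_{lj}\mu_{l'j}}>\frac{\sqrt{\lambda_l\lambda_{l'}}}{2M}. \tag{10}$$

Now let $y'=y((Q-\lambda_lP_l,0),T)$, and mark the corresponding network with primes. The second inequality in (9) holds for this network with $|\lambda_l|$ replaced by zero. Thus every neuron $i$ satisfies $\mu'_{li}\le|\lambda_l|/(48M^2)$ and $\mu'_{l'i}\le3|\lambda_{l'}|$, so that
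$$\|P_lA_i'P_{l'}\|\le\frac{\sqrt{\lambda_l\lambda_{l'}}}{4M}.$$
Together with (10), this gives $\|A_j-A_i'\|\ge\sqrt{\lambda_l\lambda_{l'}}/(4M)$ for every $i$. Since $H$ is injective and $y-y'=H(\lambda_lP_l,0)$, inequalities (8) follow after enlarging $K$. $\Box$

**Theorem 3.3.** Let $\beta>0$ and $\gamma>1/2$. If an exact rule for (4) satisfies $\bar d(y,y')\le L\|y-y'\|^\gamma$ on $\mathcal B$ for some $L$, then $M\ge\lfloor n^2/4\rfloor$. If $b\ne0$ and the same inequality holds for $d$, then $M\ge n(n+1)/2$.

*Proof.* Suppose that $M$ is smaller. Use Lemma 3.2 with $(\kappa,p)=(2,\lfloor n/2\rfloor)$ or $(1,n)$, respectively. Choose $1=\lambda_1>\dots>\lambda_p>0$ successively so that $LK^{1+\gamma}\lambda_l^{\gamma-1/2}<\lambda_{l-1}^{1/2}$. By (8), some $l\ge2$ satisfies $K^{-1}\sqrt{\lambda_l\lambda_{l-1}}\le L(K\lambda_l)^\gamma$, which is a contradiction. $\Box$

For problem (2) there is a simpler obstruction, and additional neurons do not remove it.

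**Theorem 3.4.** Let $\beta>0$ and $b\ne0$. Every exact rule for (2), of any width, has infinite sensitivity, even up to permutations.

*Proof.* For $0\le t\le1$, consider two neurons with $\alpha=1/2$ and $w=(\cos t,\pm\sin t,0,\dots,0)^T$. Let $\theta_t$ be their coefficients and let $y_t=y(\theta_t,I)\in\mathcal B$. Then $\|y_t-y_0\|=O(t^2)$.

This network makes (6) vanish with $v=0$, so every optimal network for (2) does the same. Every such network therefore has coefficients $\theta_t$ and all $\alpha_j\ge0$. It follows that
$$\sum_j\alpha_j=1,\qquad\sum_j\alpha_j(w_1^j-\cos t)^2=0,\qquad\sum_j\alpha_j(w_i^j)^2=0\quad(i\ge3).$$
Hence $\sum_j|\alpha_jw^j_2|=\sin t$. By (1), $\bar d(y_t,y_0)$ is at least a constant multiple of $\sin t$. Letting $t\to0$ proves the claim. $\Box$

## IV. Training With Finite Sensitivity

This section treats first the least squares problem and then the regularized problem. The letter $C$ denotes constants that do not depend on the labels, on the tolerance, or on the scale $s$ introduced below.

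Two estimates are used repeatedly. For a Lipschitz function $f$ and $Q,Q'\in\mathbb S^n$, expansion in the two eigenbases gives the well-known bound
$$\|f(Q)-f(Q')\|\le\mathrm{Lip}(f)\,\|Q-Q'\|. \tag{11}$$
Next, a vector $u$ and a sign define the neuron $\alpha=\pm\|u\|^2$, $w=u/\|u\|$, with $w$ arbitrary if $u=0$. Then $(A,\alpha w)=\pm(uu^T,\|u\|u)$, and
$$\|uu^T-u'u'^T\|+\big\|\,\|u\|u-\|u'\|u'\big\|\le2(\|u\|+\|u'\|)\|u-u'\|. \tag{12}$$

### A. Training Without Regularization

**Theorem 4.1.** For $\beta=0$, problem (2) has an exact rule of width $2n+2$ with finite sensitivity on $\mathbb R^N$.

*Proof.* Let $(Q,Z_2)=(H^TH)^{-1}H^Ty$. Take the columns of $(Q+2\|Q\|I)^{1/2}$ with positive sign and those of $(2\|Q\|)^{1/2}I$ with negative sign. Then $\sum_jA_j=Q$. The pairs $(A_j,\alpha_jw^j)$ are positively homogeneous of degree one in $Q$ and smooth for $Q\ne0$, so they are Lipschitz.

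If $b\ne0$, let $r=Z_2-\sum_j\alpha_jw^j$ and add the two neurons $(\alpha,w)=\pm(\|r\|/2,\,r/\|r\|)$. Their pairs $(\pm rr^T/(2\|r\|),\,r/2)$, taken to be zero at $r=0$, are Lipschitz in $r$ and add up to $(0,r)$. $\Box$

### B. Training With Regularization

Regularization forbids the cancellation used in Theorem 4.1. We instead divide the spectrum of $Q$ into dyadic scales, which draw neurons in turn from a common list.

Fix $\kappa\in\{1,2\}$. Let $\nu(\cdot)$ denote the $\kappa$th smallest eigenvalue, and put
$$m=2n+\left\lfloor\frac{n(n-1)}{2\kappa}\right\rfloor .$$
The *scales* are the numbers $s=\pm2^i$, $i\in\mathbb Z$, in the order $\dots,2,-2,1,-1,\frac12,\dots$. The predecessor of $s$ is denoted by $s^-$. Define
$$\psi(x)=\big(1-4\,\mathrm{dist}(x,[1,2])\big)_+,\qquad\chi(x)=\min\big\{1,\,4\,\mathrm{dist}(x,[\tfrac34,\tfrac94])\big\},$$
and write $\psi_s=\psi(Q/s)$ and $\chi_s=\chi(Q/s)$. Then $\psi_s\chi_s=0$. An eigenvalue $\lambda$ satisfies $\lambda/s\in[\frac34,\frac94]$ for at most two scales, so
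$$\sum_s\dim\ker\chi_s\le2n. \tag{13}$$
A scale is *occupied* if $Q/s$ has an eigenvalue in $(\frac12,\frac52)$. At most $3n$ scales are occupied, and all others have $\chi_s=I$ and $\psi_s=0$.

Given vectors $g_1,\dots,g_m\in\mathbb R^n$ and $\delta\in[0,1)$, we define numbers $t_{s,j}$ for $0\le j\le m$, and $\phi_{s,j},\omega_{s,j}$ for $1\le j\le m$. Start with $t_{s,j}=1$ before the first occupied scale and set
$$\begin{aligned}
\phi_{s,j}&=(t_{s^-,j-1}-\delta)_+,\\
t_{s,j}&=\min\Big\{t_{s^-,j},\ \nu\Big(\chi_s+\sum_{i\le j}\phi_{s,i}\,g_ig_i^T\Big)\Big\},\\
\omega_{s,j}&=\phi_{s,j}\,(\delta-t_{s,j-1})_+ .
\end{aligned} \tag{14}$$
The number $t_{s,j}$ measures how well the first $j$ neurons cover the scales up to $s$. Thus $\omega_{s,j}>0$ means that neuron $j$ is left free by the earlier scales and is needed by scale $s$.

**Lemma 4.2.** There exist $g_1,\dots,g_m$ and $\delta,\eta\in(0,1)$ such that, on all of $\mathbb S^n$:

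(a) for each $j$, at most one scale has $\omega_{s,j}\ne0$;

(b) $\omega_{s,j}$ lies in $[0,1]$ and is Lipschitz in $Q$ with constant $C/|s|$;

(c) the matrix $W_s=\chi_s+\sum_j\omega_{s,j}^2g_jg_j^T$ satisfies $\nu(W_s)\ge\eta$.

*Proof.* The numbers $t_{s,j}\in[0,1]$ are nondecreasing in $j$, nonincreasing along the scales, and unchanged at unoccupied scales. If $\omega_{s,j}\ne0$, then $t_{s^-,j-1}>\delta>t_{s,j-1}$. This proves (a).

To compare $Q$ and $Q'$, only the at most $6n$ scales occupied for one of them need to be visited. Each step of (14) is a Lipschitz function of the preceding values and of the current matrix $\chi_{s'}$. For $s'$ up to $s$, this matrix changes by at most $4\|Q-Q'\|/|s|$, by (11). This proves (b).

The proof of (c) has three steps.

*Step 1: reduction to a compact set.* At unoccupied scales $W_s\succeq I$. At occupied scales the matrices $W_s$ depend only on the ordered list of the matrices $\chi_s$ at those scales. Replacing the zero eigenvalues of $Q$ by a small positive number only appends entries to this list, so we may assume that $Q$ is invertible.

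Multiplying $Q$ by a power of two preserves the list. An eigenvalue $\lambda$ occupies only scales with $2|\lambda|/5<|s|<2|\lambda|$. Hence, if two consecutive moduli of eigenvalues have ratio at least $10$, doubling all eigenvalues below this gap also preserves the list. It therefore suffices to prove (c) on the compact set $\mathcal K$ of matrices whose eigenvalues have moduli in $[1,10^n]$. Only finitely many scales are occupied by matrices in $\mathcal K$.

*Step 2: choice of the vectors.* Let $\delta=0$, and let $j_s$ be the least $j$ with $t_{s,j}>0$, if there is one. Then $\phi_{s,i}>0$ exactly when $i>j_{s^-}$. The kernel of the matrix in (14) thus consists of the vectors in $\ker\chi_s$ that are orthogonal to all $g_i$ with $j_{s^-}<i\le j$.

Consequently, $t_{s,m}>0$ for all $s$ unless the following procedure runs out of vectors. Visit the occupied scales in order. At scale $s$, start with $F=\ker\chi_s$. While $\dim F\ge\kappa$, take the next unused vector $g_i$ and replace $F$ by $F\cap g_i^\perp$.

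Call $g_i$ *wasted* if it is orthogonal to the current $F$. If the procedure runs out, then by (13) at most $2n-1$ vectors have lowered a dimension, so at least $m-2n+1$ were wasted.

The procedure depends on $Q$ only through an orthogonal matrix $V$ of eigenvectors and the list of sets of columns of $V$ that span the spaces $\ker\chi_s$. Fix one of the finitely many such lists, and fix the set of wasted indices. Given $V$ and $g_1,\dots,g_{i-1}$, a wasted $g_i$ lies in a subspace of codimension at least $\kappa$. The tuples $(V,g_1,\dots,g_m)$ for which the procedure runs out therefore form a semialgebraic set of dimension at most
$$\frac{n(n-1)}2+mn-\kappa(m-2n+1)<mn .$$
Here we used that the dimension of a semialgebraic set is at most the dimension of its projection plus the largest dimension of a fiber [12]. Projection does not increase dimension, so some $(g_1,\dots,g_m)\in\mathbb R^{mn}$ lies outside the projections of all these sets. Fix such vectors.

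*Step 3: choice of $\delta$ and $\eta$.* The function $\min_st_{s,m}$ is continuous in $(Q,\delta)$ for $Q\in\mathcal K$, and it is positive at $\delta=0$. Hence there is $\delta>0$ such that $t_{s,m}\ge\delta$ for all $s$ and all $Q\in\mathcal K$.

Given $Q$ and $s$, let $j$ be the least index with $t_{s,j}\ge\delta$. For $1\le i\le j$ we have $t_{s,i-1}<\delta$, so $\omega_{s,i}>0$ whenever $\phi_{s,i}>0$. Thus $\ker W_s$ is contained in the kernel of $\chi_s+\sum_{i\le j}\phi_{s,i}g_ig_i^T$, which has dimension less than $\kappa$. It follows that $\nu(W_s)>0$, and compactness gives $\eta$. $\Box$

**Lemma 4.3.** Let $M=m$ if $\kappa=1$, and $M=m+2n$ if $\kappa=2$. There are Lipschitz maps $Q\mapsto A_j=\alpha_jw^j(w^j)^T$ on $\mathbb S^n$, for $1\le j\le M$, such that
$$\sum_jA_j=Q,\qquad\sum_j|\alpha_j|=\|Q\|_*. \tag{15}$$
For $j\le m$ the vectors $\alpha_jw^j$ are also Lipschitz.

*Proof.* For $j\le m$ put $G_{s,j}=\omega_{s,j}^2g_jg_j^T$. If $\kappa=2$, label the remaining indices by pairs $(i,q)$ with $1\le i\le n$ and $q\in\{0,1\}$, and put
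$$G_{s,(i,q)}=\begin{cases}\psi(\lambda_i(Q)/s)\,(\eta I-W_s)_+&\text{if }\log_2|s|\equiv q \pmod 2,\\0&\text{otherwise,}\end{cases}$$
where $\lambda_i(Q)$ is the $i$th smallest eigenvalue.

By Lemma 4.2 and (11), every $G_{s,j}$ is positive semidefinite, of rank at most one, bounded by $C$, and Lipschitz with constant $C/|s|$. For each $j$ at most one scale has $G_{s,j}\ne0$. For the additional indices this holds because the endpoints of the support of $\psi$ have ratio $3<4$.

Let
$$S=\sum_{s,j}\psi_sG_{s,j}\psi_s. \tag{16}$$
If $Q/s$ has an eigenvalue in $[1,2]$, then
$$\chi_s+\sum_jG_{s,j}\succeq W_s+(\eta I-W_s)_+\succeq\eta I,$$
where the positive part vanishes if $\kappa=1$. Since $\psi_s\chi_s=0$, this scale contributes at least $\eta\psi_s^2$ to $S$. Every nonzero eigenvalue of $Q$ has such a scale. Therefore $S\succeq\eta I$ on the range of $Q$, and $S$ vanishes on the kernel of $Q$. Define
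$$B_s=|Q|^{1/2}(S^\dagger)^{1/2}\psi_s,\qquad A_j=\sum_s\mathrm{sgn}(s)\,B_sG_{s,j}B_s^T. \tag{17}$$

The sum defining $A_j$ has at most one nonzero term, so $A_j$ has rank at most one. By (16), $\sum_{s,j}B_sG_{s,j}B_s^T=|Q|$, and taking traces gives the second identity in (15). The matrix $J=\mathrm{sgn}(Q)$ satisfies $J\psi_s=\psi_sJ=\mathrm{sgn}(s)\psi_s$. Hence $J$ commutes with $S$ and $JB_s=\mathrm{sgn}(s)B_s$. This gives $\sum_jA_j=J|Q|=Q$.

It remains to prove the Lipschitz bounds. Fix $Q$, $Q'$ and $s$. There are powers of two $s_1<|s|<s_2$, within a factor $2^{6n+1}$ of $|s|$, such that $\pm s_1$ and $\pm s_2$ are unoccupied for both matrices. Neither matrix has an eigenvalue with modulus in $(s_i/2,5s_i/2)$ for $i=1,2$.

For either matrix, let $\Pi$ be the spectral projector onto the eigenvalues with moduli in $(s_1,s_2)$. The gaps just found have two consequences. First, the two projectors are obtained by applying one function with Lipschitz constant at most $1/s_1$ to $Q$ and to $Q'$. Second, $\Pi\psi_{s'}$ equals $\psi_{s'}$ if $s_1<|s'|<s_2$ and is zero otherwise.

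Thus $\Pi$ commutes with $S$, and $S_0=\Pi S$ consists of the boundedly many terms of (16) whose scales have moduli in $(s_1,s_2)$. For both matrices,
$$B_s=\varphi(Q)\,(S_0+I-\Pi)^{-1/2}\,\psi_s,\qquad\varphi(x)=\sqrt{\min\{s_2,\max\{s_1,|x|\}\}}.$$
The inverse square root is applied to a matrix $\succeq\eta I$. By (11), the last two factors are bounded by $C$ and change by at most $C\|Q-Q'\|/|s|$. The function $\varphi$ is bounded by $C|s|^{1/2}$ and has Lipschitz constant at most $C|s|^{-1/2}$. Therefore
$$\|B_s\|\le C|s|^{1/2},\qquad\|B_s(Q)-B_s(Q')\|\le C|s|^{-1/2}\|Q-Q'\|.$$

It follows that each term of the sum in (17) is Lipschitz with a constant independent of $s$. At most two terms are nonzero at $Q$ or $Q'$, so $A_j$ is Lipschitz. For $j\le m$, orient the neuron by $u_{s,j}=\omega_{s,j}B_sg_j$. Then $\alpha_jw^j=\sum_s\mathrm{sgn}(s)\|u_{s,j}\|u_{s,j}$, and the same argument applies by (12). $\Box$

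We can now state the main result.

**Theorem 4.4.** Let $\beta>0$. The least width $M_L$ of an exact rule for (4) with finite sensitivity satisfies
$$\frac{n(n+1)}2\le M_L\le\frac{n(n+3)}2\quad(b\ne0),\qquad\qquad\Big\lfloor\frac{n^2}4\Big\rfloor\le M_L\le\frac{n(n+15)}4\quad(b=0).$$
For every $b$, the least width with finite sensitivity up to permutations lies between $\lfloor n^2/4\rfloor$ and $n(n+23)/4$. The upper bounds hold with labels ranging over all of $\mathbb R^N$.

*Proof.* The lower bounds follow from Theorem 3.3. For the upper bounds, let $(Q,Z_2^*)$ solve (3) and decompose $Q$ by Lemma 4.3. If $b\ne0$, set $v=Z_2^*-\sum_j\alpha_jw^j$. The rule is exact by (15), and $Q$ is Lipschitz in $y$ by Lemma 2.3. In view of (1), the choice $\kappa=1$ gives the bound for $b\ne0$, and $\kappa=2$ gives the bound for $b=0$.

For the last bound, take $\kappa=2$. Before choosing $v$, replace each of the $2n$ additional neurons by the pair $(\alpha/2,w)$, $(\alpha/2,-w)$. The width becomes $m+4n$. Such a pair is Lipschitz up to permutations, because
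$$\min_\pm\|\alpha w\pm\alpha'w'\|^2=\alpha^2+\alpha'^2-2|\alpha\alpha'w^Tw'|\le\|\alpha ww^T-\alpha'w'w'^T\|^2.\qquad\Box$$

The next theorem describes how the sensitivity improves as neurons are added to a narrow network.

**Theorem 4.5.** Let $\beta>0$, and let $L_M(\varepsilon)$ be the infimum of the sensitivities on $\mathcal B$ of rules for (4) with width $M$ and tolerance $\varepsilon$. If $k\ge1$ is an integer and
$$2kn\le M<2(k+1)n-4(k+1)^2, \tag{18}$$
then $L_M(\varepsilon)=\Theta(\varepsilon^{-1/(2k)})$ as $\varepsilon\to0$.

*Proof.* For the lower bound, put $p=2k+2$. Condition (18) implies $n>2(k+1)^2\ge2p$ and $M<m_2(p)$. A rule with finite sensitivity is continuous, so Lemma 3.2 applies with $\kappa=2$. Use the $p$ numbers $\pm R^{-i}$, $0\le i\le k$, where $R=(K\varepsilon)^{-1/k}$. Two of these with the same sign differ by a factor of at least $R$. By (8), the sensitivity is at least $K^{-2}\sqrt R$.

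For the upper bound, let $\Lambda$ bound $\|Q\|_{op}$ for labels in $\mathcal B$, and now put
$$r_0=\frac{\varepsilon}{2\sqrt n\,\|H\|_{op}},\qquad R=(\Lambda/r_0)^{1/k},\qquad r_i=r_0R^i.$$
For small $\varepsilon$ we have $R\ge2$. Define
$$\vartheta_i(x)=\frac\pi2\min\{1,(x/r_{i-1}-1)_+\},\qquad f_i(x)=\sqrt{x_+}\,\sin\vartheta_i(x)\cos\vartheta_{i+1}(x).$$
Since $\vartheta_{i+1}>0$ implies $\vartheta_i=\pi/2$, we have $f_i^2=x_+(\sin^2\vartheta_i-\sin^2\vartheta_{i+1})$. For $x\le\Lambda$ this gives $\sum_{i=1}^kf_i^2=x_+\sin^2\vartheta_1$, which is within $2r_0$ of $x_+$.

For $1\le i\le k$, take the columns of $f_i(Q)$ as positive neurons and those of $f_i(-Q)$ as negative neurons. Any other neurons are set to zero. If $b\neq0$, choose $v$ so that the linear coefficient is $Z_2^*$. By (5), $T$ acts as $\pm I$ on the positive and negative eigenspaces of $Q$, so the sum in (6) vanishes. Since $\|\sum_jA_j-Q\|\le2\sqrt n\,r_0$, the rule has tolerance $\varepsilon$.

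Finally, $f_i$ is supported in $[r_{i-1},2r_i]$, is bounded by $\sqrt{2r_i}$, and has Lipschitz constant at most $C/\sqrt{r_{i-1}}$. By (11) and (12), the sensitivity is at most $C\sqrt R$. $\Box$

**Remark 4.6.** A network with fixed hidden weights needs $n(n+1)/2$ neurons to represent every $Z_1$. By Theorem 4.4, for $b\ne0$, training the hidden weights saves no width once both optimality and finite sensitivity are required.

**Remark 4.7.** The exponent $1/2$ in Theorem 3.3 is sharp. The columns of $(Q_+)^{1/2}$ and $((-Q)_+)^{1/2}$ give an exact rule of linear width, and matrix square roots are Hölder continuous with exponent $1/2$ [8].

**Remark 4.8.** The proof of Theorem 3.3 uses only matrices $Q\succeq0$. Together with Lemma 4.3, it gives a statement independent of networks. Writing every positive semidefinite $n\times n$ matrix as a sum of positive semidefinite matrices of rank at most one, each a Lipschitz function of the matrix, takes $n^2/4+O(n)$ terms.

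## V. System Identification Example

The robot arm in [2] is modeled by $z_{i+1}=f(z_i,u_i)$, so that $n=2$, with an activation that has $b=0.5$. Keep the regressors fixed, assume full column rank, and consider (4) with labels $y((Q_t,0),I)$, where $0\le t\le1$ and
$$Q_t=\frac12\begin{bmatrix}1+t&1-t\\1-t&1+t\end{bmatrix},\qquad Q_t^{1/2}=\frac12\begin{bmatrix}1+\sqrt t&1-\sqrt t\\1-\sqrt t&1+\sqrt t\end{bmatrix}.$$
If the neurons are the columns of the square root, the first entry of $A_1$ is $(1+\sqrt t)^2/4$. Moving from $t=0$ to $t=10^{-6}$ changes $Q_t$ by $10^{-6}$ and changes this entry by more than $5\times10^{-4}$. An eigendecomposition behaves well along this path, but it is discontinuous at $Q=I$. Theorem 4.4 shows that no exact rule with two neurons has finite sensitivity, and that five neurons suffice.

Models with more delayed inputs and outputs have larger $n$. The table evaluates the bounds for two such sizes.

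| Requirement | Width for $n=20$ | Width for $n=100$ |
|---|---|---|
| Optimum of (4), no condition on sensitivity | 20 | 100 |
| Finite sensitivity, $\beta=0$ | at most 42 | at most 202 |
| Finite sensitivity, $\beta>0$, $b=0$ | 100 to 175 | 2500 to 2875 |
| Finite sensitivity in (4), $\beta>0$, $b\ne0$ | 210 to 230 | 5050 to 5150 |
| Finite sensitivity in (2), $\beta>0$, $b\ne0$ | impossible | impossible |

For $n=100$, Theorem 4.5 gives sensitivity of order $\varepsilon^{-1/2}$ for widths 200 to 383. The order is $\varepsilon^{-1/4}$ for widths 400 to 563, and $\varepsilon^{-1/6}$ for widths 600 to 735.

## VI. Conclusions

This paper studied when the finite sensitivity of the coefficients of a QNN can be passed on to its neurons. Linear width suffices for least squares training. Nuclear norm regularization requires $n^2/2+O(n)$ neurons, or $n^2/4+O(n)$ if the activation is even or neurons may be permuted. For the original regularized problem with $b\ne0$, no width suffices.

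These are worst-case statements over the labels, for fixed inputs and the squared loss. The Lipschitz constant in Lemma 4.3 comes from a compactness argument and is not explicit. Its best dependence on $n$, and the exact linear terms in Theorem 4.4, remain open.
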